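# How Many Outcomes Can an Acyclic Game Form Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

A game form is acyclic if better replies converge for all preferences, from every state and in every order. We ask for the largest number $M(n,k)$ of outcomes of an acyclic game form with $n$ agents and $k$ actions per agent. We show that $M(n,k)=\Theta(k^{n-1}/(n+k))$ for all $n\ge3$ and $k\ge2$, with absolute constants. This is the order of the largest single-error-correcting code.

More precisely, we prove that (a) $M(3,k)=3k-2$; (b) $M(n,k)\le\frac{n}{n-2}k^{n-2}$ for every $n\ge200$, and this is asymptotically tight as $k\to\infty$; and (c) as $n\to\infty$, $M(n,k)$ is at most $1+o(1)$ times the Hamming bound, which is tight for every fixed prime power $k$. We also show that Kukushkin's separability conjecture fails already for three agents.

## 1 Introduction

The finite improvement property (FIP) of Monderer and Shapley [1996] says that agents who take turns improving their own outcomes must reach a Nash equilibrium. A designer who does not know the preferences would like the voting rule, or *game form*, to guarantee this by itself. Most familiar rules do not, and the literature on iterative voting therefore restricts the permitted replies or their order.

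We consider a different question. If convergence must be unconditional, how many alternatives can the rule choose from? With $n$ agents and $k$ actions each, an arbitrary game form can have $k^n$ outcomes, whereas a dictatorship has at most $k$. Let $M(n,k)$ be the maximum over FIP game forms.

The question is suggested by an example of Meir, Polukarov, Rosenschein and Jennings [2016]. They give each word of an error-correcting code its own outcome, and give all other profiles a default outcome. This form is FIP and has too many outcomes to be *separable*, which refutes a conjecture of Kukushkin [2011]. The construction is very special, since every improvement step enters or leaves the default outcome. We show that for $n\ge3$ it is nevertheless optimal up to an absolute constant.

### 1.1 Related work

For two agents, a game form is FIP exactly when each of its $2\times2$ subforms has a constant row or column, and all such forms are separable [Boros et al., 2010]. Hence $M(2,k)\le2k$, as noted explicitly by Le Roux [2014, Corollary 16]. For three agents the $2\times2$ condition no longer implies FIP [Boros et al., 2012; Le Roux, 2014].

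Separability, and with it the bound of $nk$ outcomes, holds for every $n$ under other hypotheses: acyclicity of coalitional improvements [Kukushkin, 2011], or weak total tightness [Boros et al., 2017]. Meir et al. [2016] give non-separable FIP forms for $n\ge20$, and note that the Hamming code gives one for $n=7$. An early three-agent example with two exceptional profiles at distance three is recalled by Gurvich [2017, Section 2.3].

Let $E(n,k)$ be the largest size of a $k$-ary code of length $n$ and minimum distance at least three. The code construction, and the two-agent bound applied after fixing all other actions, give
$$E(n,k)+1\le M(n,k)\le 2k^{n-1}.$$
For $n\ge3$ the two sides differ by a factor of order $n+k$. We know of no earlier work that narrows this gap.

### 1.2 Contribution and structure

Section 2 contains the definitions and basic lemmas. In Section 3 we solve the three-agent case exactly. Three-agent FIP forms never have more outcomes than separability would allow, but we show that they need not be separable. In Section 4 we compare $M(n,k)$ with the Singleton bound $k^{n-2}$. For every fixed $n\ge3$, FIP forms can exceed it asymptotically by the factor $n/(n-2)$, and we prove that this factor is optimal for $n=3$ and for $n\ge200$. In Section 5 we prove an asymptotic Hamming bound and deduce the order of $M(n,k)$ for all $n\ge3$ and $k\ge2$. Section 6 lists what remains open.

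## 2 Preliminaries

### 2.1 Game forms and improvement steps

Agent $i\in N=\{1,\dots,n\}$ has a finite nonempty set $A_i$ of actions. We regard actions of different agents as distinct. A *game form* is a surjection $f:\prod_iA_i\to C$, and $m=|C|$ is its number of *outcomes*. Profiles are written in bold, and a profile *uses* the actions that are its coordinates.

Given linear orders $\succ_i$ on $C$, an *improvement step* changes the action of one agent and yields an outcome she prefers. The form is *FIP* if no choice of the orders admits a cycle of such steps. By transitivity, consecutive steps of a shortest cycle belong to different agents.

A *box* is a product of nonempty subsets of the $A_i$. The restriction of an FIP form to a box is FIP. The form is *separable* if there are maps $g_i:A_i\to C$ with $f(\mathbf p)\in\{g_1(p_1),\dots,g_n(p_n)\}$ for every $\mathbf p$.

Outside Section 3, each agent has $k\ge2$ actions.

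### 2.2 Squares and twins

The *distance* between two profiles is the number of coordinates in which they differ. Profiles at distance one are *neighbors*. Neighbors with the same outcome are *twins*. A *square* is a box in which two agents have two actions each and every other agent has one.

Our first lemma is the easy half of the two-agent characterization [Boros et al., 2010].

**Lemma 1.** *In an FIP form, every square contains a pair of twins.*

*Proof.* Otherwise the outcomes around the square are $a,b,c,d$, with cyclically consecutive ones distinct. The requirements $b\succ a$ and $d\succ c$ on one of the two agents conflict only if $b=c$ and $a=d$, which is excluded. The same holds for the other agent's requirements $c\succ b$ and $a\succ d$. Thus some preferences make the square a cycle. ∎

Let $r(\mathbf p)$ be the number of agents who can move from $\mathbf p$ to a twin.

**Lemma 2.** *Let $f$ be FIP and $\rho\ge0$. From any profile $\mathbf w$, at most $2\rho+1$ agents can move to a profile $\mathbf q$ with $f(\mathbf q)\ne f(\mathbf w)$ and $r(\mathbf q)\le\rho$.*

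*Proof.* Suppose that $t$ agents can, and choose such a profile $\mathbf q^i$ for each. Apply Lemma 1 to the square containing $\mathbf w,\mathbf q^i,\mathbf q^j$. Either $j$ can move from $\mathbf q^i$ to a twin, or $i$ can move from $\mathbf q^j$ to a twin. Hence $\binom t2\le\sum_i r(\mathbf q^i)\le t\rho$. ∎

### 2.3 Boxes and codes

The next lemma extends the construction of Meir et al. [2016] from single profiles to boxes.

**Lemma 3.** *Consider a family of boxes such that profiles in different boxes are at distance at least three. If $f$ is FIP on each box and constant outside their union, then $f$ is FIP.*

*Proof.* Take a shortest improvement cycle, and suppose it visits a profile $\mathbf w$ outside the boxes. Steps change the outcome, so the predecessor and successor of $\mathbf w$ lie in boxes. They are at distance two, so they lie in the same box. The two steps belong to different agents, so every coordinate of $\mathbf w$ agrees with one of these two profiles. Thus $\mathbf w$ lies in that box, a contradiction.

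The cycle therefore stays in the union of the boxes, and hence in one box. This is also impossible. ∎

Taking the boxes to be codewords gives $M(n,k)>E(n,k)$. For $n\ge3$ we have the standard estimates
$$\frac{k^{n-1}}{4\max\{n,k\}}\ \le\ E(n,k)\ \le\ \min\Big\{k^{n-2},\ \frac{k^n}{1+n(k-1)}\Big\}.\tag{1}$$
The upper bounds are due to Singleton [1964] and Hamming [1950].

For the lower bound, let $q$ and $Q$ be the least powers of two that are at least $k$ and $\max\{n,k\}$, respectively. Identify each $A_i$ with $k$ elements of a fixed additive subgroup of $\mathbb F_Q$ of order $q$, and fix distinct $\lambda_1,\dots,\lambda_n\in\mathbb F_Q$. The map $\mathbf p\mapsto(\sum p_i,\sum\lambda_ip_i)$ takes at most $qQ$ values and separates profiles at distance one or two. Its largest fibre is the required code.

## 3 Three Agents

### 3.1 The number of outcomes

Call an outcome *private* to an action $u$ if every profile with that outcome uses $u$.

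**Lemma 4.** *In every three-agent FIP form, some action has at most one private outcome.*

*Proof.* Assume that every action has at least two. For actions $u,v$ of different agents, let $L(u,v)$ be the set of profiles using both. Write $u\to v$ if two distinct outcomes private to $u$ occur in $L(u,v)$.

*Step 1. If $\mathbf p,\mathbf q$ have distinct outcomes private to $u$, then there is $v$ with $u\to v$ such that $L(u,v)$ contains $\mathbf p$ or $\mathbf q$.*

Both profiles use $u$. If they are neighbors, let $v$ be their other common action. Otherwise they are opposite corners of a square. By Lemma 1, another corner $\mathbf w$ is a twin of one of them, say of $\mathbf p$. Apply the first case to $\mathbf w$ and $\mathbf q$.

*Step 2. For every $v$ there is at most one $u$ with $u\to v$.*

Suppose that $u\to v$ and $u'\to v$, with $u\ne u'$. Arrange the profiles using $v$ in a matrix, with $L(u,v)$ as a row.

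If $u'$ belongs to a different agent than $u$, then $L(u',v)$ is a column. Let it cross the row at $\mathbf o$. Choose $\mathbf p$ in the row and $\mathbf q$ in the column whose outcomes are private to $u$ and $u'$, respectively, and differ from $f(\mathbf o)$. The fourth corner of the square through $\mathbf p,\mathbf o,\mathbf q$ uses neither $u$ nor $u'$. This square has no twins, contradicting Lemma 1.

If $u'$ belongs to the same agent, then $L(u',v)$ is another row. Take two columns in which row $u$ has distinct outcomes private to $u$. By Lemma 1, row $u'$ has a common outcome $\alpha$ in these columns. Likewise, take two columns in which row $u'$ has distinct outcomes private to $u'$. Row $u$ has a common outcome $\beta$ in them.

Choose a column of the first pair whose private outcome $a$ is not $\beta$, and a column of the second pair whose private outcome $b$ is not $\alpha$. These columns are distinct, and give the square
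$$\begin{pmatrix}a&\beta\\ \alpha&b\end{pmatrix}.$$
Privacy gives $a\ne\alpha$ and $b\ne\beta$, so again there are no twins.

By Steps 1 and 2, every action has at least one outgoing arrow and at most one incoming arrow. There are finitely many actions, so each has *exactly one* arrow of each kind.

*Step 3. If $u\to v$, and $\mathbf p$ is the only profile using $v$ with outcome $f(\mathbf p)$, then $\mathbf p$ uses $u$.*

Otherwise, in the same matrix, let $\mathbf o$ be the entry of row $u$ in the column of $\mathbf p$. Choose $\mathbf q$ in that row whose outcome is private to $u$ and differs from $f(\mathbf o)$. Neither $\mathbf p$ nor $\mathbf q$ has a twin in the square they span, contradicting Lemma 1.

*Step 4. There is an improvement cycle.*

Take an arrow $x\to y$. By Step 1 and the uniqueness of this arrow, at most one outcome private to $x$ occurs outside $L(x,y)$. So some outcome $d$ occurs only in $L(x,y)$.

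Let $\mathbf p=(x,y,z)$ be any profile with outcome $d$, numbering the agents accordingly. By Step 3, the arrow into $z$ comes from $x$ or $y$. Since $x\to y$, we get $y\to z$. This determines $z$, so $\mathbf p$ is the only profile with outcome $d$. Step 3 now shows that the arrow into $x$ comes from $y$ or $z$, and hence $z\to x$.

The three arrows provide outcomes
$$a=f(x,y,z'),\qquad b=f(x',y,z),\qquad c=f(x,y',z),$$
all different from $d$, and private to $x,y,z$, respectively. Apply Lemma 1 to the three squares through $\mathbf p$ in $\{x,x'\}\times\{y,y'\}\times\{z,z'\}$. For example, $f(x',y,z')\in\{a,b\}$, and privacy excludes $a$. We obtain
$$f(x',y,z')=b,\qquad f(x',y',z)=c,\qquad f(x,y',z')=a.$$
By privacy, these equalities show that $a,b,c$ are distinct. The outcome $e=f(x',y',z')$ differs from $a,b,c,d$, since its profile uses none of $x,y,z$.

Choose preferences with
$$b\succ_1a\succ_1e,\qquad e\succ_2b,\quad d\succ_2c,\qquad c\succ_3a\succ_3d.$$
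Then the following is an improvement cycle, with outcomes shown in braces:
$$
\begin{array}{ccccc}
(x,y,z)\{d\}&\xrightarrow{3}&(x,y,z')\{a\}&\xrightarrow{1}&(x',y,z')\{b\}\\
\uparrow{\scriptstyle 2}&&&&\downarrow{\scriptstyle 2}\\
(x,y',z)\{c\}&\xleftarrow{3}&(x,y',z')\{a\}&\xleftarrow{1}&(x',y',z')\{e\}
\end{array}
$$
This contradicts FIP. ∎

**Theorem 5.** *Let $f$ be a three-agent FIP form with $|A_i|=k_i$.*

*(a) It has at most $k_1+k_2+k_3-2$ outcomes, and this bound is attained for all $k_1,k_2,k_3\ge1$. In particular, $M(3,k)=3k-2$.*

*(b) The outcomes can be assigned distinct actions so that each outcome occurs at a profile using its assigned action.*

*Proof.* We prove the upper bound and (b) by induction on the number of actions. Both are clear if $m=1$. Otherwise take the action $u$ from Lemma 4. Its agent has another action, or else all outcomes would be private to $u$. Deleting $u$ removes at most one outcome. Apply the induction hypothesis, and assign $u$ to the removed outcome, if any.

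For tightness, give each agent one action called *pass*, and give every other action its own outcome. The first agent who does not pass decides, and a further outcome is chosen if all pass. This is a perfect-information form in which each agent moves once, and such forms are FIP [Kukushkin, 1999].

For a direct check, take a step of the lowest-numbered agent who moves in a shortest cycle. The steps just before and after it are made by later agents and change the outcome. So she passes both before and after her own step, which is impossible. ∎

### 3.2 Separability

By Theorem 5, counting outcomes against actions cannot refute Kukushkin's conjecture for three agents. The conjecture still fails, and it does so for a simple anonymous rule. In the *common ancestor rule*, each agent names a leaf of a complete binary tree of depth $d$. The outcome is the lowest common ancestor of the named leaves.

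**Proposition 6.** *For $n\ge3$ the common ancestor rule is FIP. It is not separable if $d>2n$.*

*Proof.* The profiles confined to the left subtree and those confined to the right subtree form two boxes at distance $n$. All other profiles select the root. FIP follows from Lemma 3 by induction on $d$.

Suppose that maps $g_i$ separate the rule. Let $v$ be an internal node with $t$ leaves below each child. If fewer than $t$ actions in total are mapped to $v$, then agent 1 can name a leaf below the left child, and everyone else a leaf below the right child, without using any such action. The outcome is $v$, a contradiction.

Each of the $d$ levels of internal nodes therefore needs at least $2^{d-1}$ actions. There are $n2^d$ actions, so $d\le2n$. ∎

Together with the result of Boros et al. [2010], this shows that the conjecture holds exactly for $n\le2$.

## 4 Many Actions: The Singleton Bound

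Let $n\ge3$ and put $h=\binom{n-1}2$. For $I\subseteq N$, an *$I$-flat* is a box obtained by fixing the actions of all agents outside $I$. We call it a *plane* if $|I|=2$, and a *3-flat* if $|I|=3$. There are $\binom n2k^{n-2}$ planes, and two profiles share a plane exactly when their distance is at most two.

A *segment of size $b$ in direction $l$* is a set of $b$ profiles that agree outside coordinate $l$. It lies in $n-1$ planes with $l\in I$. It also meets $bh$ planes with $l\notin I$, which we call its *cross planes*.

### 4.1 Improving on codes

A codeword occupies $\binom n2$ planes, whereas a long segment occupies only about $h$ planes per profile. The ratio of these numbers is $n/(n-2)$.

To pack segments we use Pippenger's theorem [Pippenger and Spencer, 1989]. For every $t\ge2$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If a $t$-uniform hypergraph is $D$-regular, with $D\ge1$, and any two vertices share at most $\delta D$ edges, then it has a matching covering at least a $1-\varepsilon$ fraction of its vertices.

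**Theorem 7.** *For every fixed $n\ge3$, we have $M(n,k)\ge\big(\frac n{n-2}-o(1)\big)k^{n-2}$ as $k\to\infty$.*

*Proof.* Fix $b\ge2$. Form a hypergraph whose vertices are the planes. Each segment of size $b$ gives an edge, consisting of the $bh+n-1$ planes it meets. There are $nk^{n-1}\binom kb$ segments, so by symmetry the hypergraph is regular of degree $\Theta(k^{b+1})$.

A segment is determined by the $n-1+b$ actions it uses. Two distinct planes together fix at least $n-1$ actions, and a segment meeting both must use all of them. Thus two vertices share $O(k^b)$ edges.

Pippenger's theorem gives $(1-o(1))\binom n2k^{n-2}/(bh+n-1)$ segments, no two of which meet a common plane. Give each of their profiles its own outcome, and give all other profiles a default outcome. Only one agent can move within a segment, so the form is FIP by Lemma 3. It has at least
$$(1-o(1))\,\frac{b\binom n2}{bh+n-1}\,k^{n-2}$$
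outcomes. The fraction tends to $n/(n-2)$ as $b\to\infty$. ∎

### 4.2 Isolated profiles

Call $\mathbf p$ *isolated* if $r(\mathbf p)=0$. In any FIP form, the isolated profiles are arranged as in the construction above.

**Lemma 8.** *Let $f$ be FIP.*

*(a) The isolated profiles split into segments, called clusters, such that no plane meets two clusters.*

*(b) Let $K$ be a cluster of size $b$ in direction $l$, and let $\mathbf p\in K$. If an outcome $c\ne f(\mathbf p)$ occurs in a cross plane through $\mathbf p$, then the profiles with outcome $c$ use at least $b$ actions of agent $l$.*

*Proof.* (a) By Lemma 1, two isolated profiles cannot be at distance two. Hence each connected component of the neighbor graph on isolated profiles is a segment, and different components are at distance at least three. We give a component of size one an arbitrary direction.

(b) Some neighbor $\mathbf w$ of $\mathbf p$ in the plane has outcome $c$. Indeed, if $c$ occurs in the plane at distance two from $\mathbf p$, Lemma 1 supplies such a neighbor. For every other $\mathbf p'\in K$, complete $\mathbf w,\mathbf p,\mathbf p'$ to a square. Since $\mathbf p$ and $\mathbf p'$ are isolated, the fourth corner is a twin of $\mathbf w$. It uses the action $p'_l$. ∎

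**Proposition 9.** *For all $n\ge3$ and $k\ge2$,*
$$M(n,k)\le\Big(1+\frac{8+2\ln(n-2)}{n+1}\Big)k^{n-2}\le3k^{n-2}.$$

*Proof.* Put $\gamma_n=M(n,k)/k^{n-2}$. Theorem 5 gives $\gamma_3\le3$.

Let $n\ge4$, and consider an FIP form in which $m_1$ of the $m$ outcomes occur at just one profile. These profiles are isolated. Counting cross planes with Lemma 8(a) gives $hm_1\le\binom n2k^{n-2}$.

Now count the pairs consisting of an action and an outcome that occurs at a profile using it. Each of the $nk$ actions is in at most $M(n-1,k)$ pairs. Each outcome is in at least $n$ pairs, and in at least $n+1$ if it occurs at two or more profiles. Hence $(n+1)m-m_1\le nk\,M(n-1,k)$, and so
$$(n+1)\gamma_n\le n\gamma_{n-1}+1+\frac2{n-2}.\tag{2}$$
Summing gives $(n+1)\gamma_n\le n+9+2\ln(n-2)$. The second inequality of the statement follows from $\ln(n-2)\le n-3$. ∎

### 4.3 The exact constant

We need one more elementary fact.

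**Lemma 10.** *Let $R$ be a nonempty set of profiles. If from every member of $R$ at least $d$ agents can move to another member, then $|R|\ge2^d$.*

*Proof.* The case $d=0$ is trivial. For $d\ge1$, split $R$ according to a coordinate that is not constant on it. There are at least two parts, and each satisfies the hypothesis with $d-1$. ∎

**Theorem 11.** *For all $n\ge200$ and $k\ge2$,*
$$M(n,k)\le\frac n{n-2}\,k^{n-2}.$$

*Proof.* Let $f$ be FIP, and place one unit of weight on each plane. We distribute this weight so that every outcome receives at least $h$. This gives $hm\le\binom n2k^{n-2}$, as required.

Put $\rho=\lfloor n/12\rfloor$. Since $\rho\ge16$, we have $2^\rho\ge50(12\rho+11)\ge50n$. Call $\mathbf p$ *thin* if $r(\mathbf p)\le\rho$. There are three types of outcomes:

- **Type 1.** The outcome occurs at an isolated profile.
- **Type 2.** It occurs at no isolated profile and at two or more thin profiles.
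- **Type 3.** It occurs at no isolated profile and at no more than one thin profile.

We first reserve disjoint sets of planes for Types 1 and 2. We then pay Type 3 by taking a small amount from each plane.

*Step 1: Reserved planes.* Reserve for each cluster all the planes that meet it.

Call an agent *free* at a thin profile $\mathbf p$ if none of her moves from $\mathbf p$ leads to a twin or to a thin profile. By Lemma 2, at least $n-\rho-(2\rho+1)\ge3n/4-1$ agents are free. For each outcome of Type 2, choose two of its thin profiles. Through each of them, reserve for this outcome every plane whose two agents are free there.

No plane is reserved twice. To see this, suppose that a plane reserved through a chosen profile $\mathbf p$ contains an isolated profile $\mathbf q$, or is also reserved through another chosen profile $\mathbf q$. In both cases $\mathbf q\ne\mathbf p$ is thin and has no twin in the plane. By freeness, $\mathbf q$ is not a neighbor of $\mathbf p$, and $\mathbf p$ has no twin in the plane either. The square spanned by $\mathbf p$ and $\mathbf q$ contradicts Lemma 1.

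Thus each outcome of Type 2 has at least $(3n/4-1)(3n/4-2)$ planes of its own.

*Step 2: Outcomes of Type 3 meet many 3-flats.* Let $c$ be of Type 3, and let $F(c)$ be the number of 3-flats in which it occurs. Suppose that its profiles use at least $b\ge1$ actions of some agent $l$. We claim that
$$F(c)\ge\binom{n-1}3\,b\,2^{\rho-5}.\tag{3}$$

Let $R$ be the set of profiles with outcome $c$ that are not thin. It omits at most one profile of $c$. It is nonempty because $c$ has no isolated profile. Hence $R$ uses at least $\max\{1,b-1\}\ge b/2$ actions of $l$. Moreover, from every member of $R$ at least $\rho$ agents can move within $R$.

Fix a triple $I\subseteq N\setminus\{l\}$. For each action of $l$ used in $R$, take a member using it, and consider all members that agree with this one on $I\cup\{l\}$. By Lemma 10 there are at least $2^{\rho-4}$ of them. All the profiles so obtained lie in distinct $I$-flats. Summing over $I$ proves (3).

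*Step 3: Paying Type 3.* The restriction of $f$ to a 3-flat is a three-agent FIP form, whose actions correspond to the planes in that flat. By Theorem 5(b), we can assign its outcomes distinct planes of the flat, so that each outcome occurs in its assigned plane. Fix such an assignment in every 3-flat.

Each outcome $c$ of Type 3 takes $h/F(c)$ from its assigned plane in each of its $F(c)$ flats. It receives exactly $h$.

A plane lies in $n-2$ different 3-flats and is charged at most once in each. If (3) holds with the same $b$ for all Type 3 outcomes in the plane, then the plane loses at most
$$\frac{(n-2)h}{\binom{n-1}3\,b\,2^{\rho-5}}=\frac{96(n-2)}{(n-3)\,b\,2^\rho}\le\frac{100}{b\,2^\rho}\le\frac2{nb}.$$
We may always take $b=1$. For a cross plane of a cluster, Lemma 8(b) allows us to take $b$ equal to the size of the cluster.

*Step 4: Paying Types 1 and 2.* The planes reserved for a cluster of size $b$ retain at least
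$$bh\Big(1-\frac2{nb}\Big)+(n-1)\Big(1-\frac2n\Big)=bh+(n-1)-\frac2n\binom n2=bh.$$
This pays $h$ for every isolated profile, and hence for every outcome of Type 1.

The planes reserved for an outcome of Type 2 retain at least
$$\Big(\frac{3n}4-1\Big)\Big(\frac{3n}4-2\Big)\Big(1-\frac2n\Big)\ge\frac9{16}n^2-\frac{27}8n\ge\frac{n^2}2\ge h.$$
Every outcome has now been paid. ∎

Theorems 5, 7 and 11 give the following.

**Corollary 12.** *If $n=3$ or $n\ge200$, then $\displaystyle\lim_{k\to\infty}\frac{M(n,k)}{k^{n-2}}=\frac n{n-2}$.*

## 5 Many Agents: The Hamming Bound

When $n$ is much larger than $k$, the Hamming bound is the stronger of the two bounds in (1). To extend it to game forms, we assign profiles to outcomes in place of planes.

**Theorem 13.** *For all $n\ge3$ and $k\ge2$,*
$$M(n,k)\le\big(1+O(n^{-1/3})\big)\frac{k^n}{1+n(k-1)},$$
*where the implied constant is absolute.*

*Proof.* Put
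$$\eta_n=\sup_{k\ge2}\frac{n(k-1)\,M(n,k)}{k^n}.$$
Proposition 9 gives $\eta_n\le n$. It suffices to show that $\eta_n\le1+O(n^{-1/3})$ for large $n$.

Let $s=\lfloor n^{1/3}\rfloor$ and $t=\lfloor n/2\rfloor$. In a given FIP form, call a profile *sparse* if it has at most $s$ twins.

*Outcomes with a sparse profile.* Choose one sparse profile $\mathbf p$ for each such outcome. Call an agent *blocked* at $\mathbf p$ if either of the following holds:

- she can move from $\mathbf p$ to a twin;
- she can move from $\mathbf p$, or from one of its twins, to a sparse profile with a different outcome.

By Lemma 2, at most $s+(s+1)(2s+1)\le2(s+1)^2$ agents are blocked. Assign to $\mathbf p$ all its neighbors that are reached by unblocked agents.

Suppose that $\mathbf w$ is assigned to two chosen profiles $\mathbf p$ and $\mathbf q$, through agents $i$ and $j$, respectively. Note that $f(\mathbf p)\ne f(\mathbf q)$. If $i=j$, then $i$ can move from $\mathbf p$ to $\mathbf q$, so she is blocked. If $i\ne j$, let $\mathbf w'$ be the fourth corner of the square through $\mathbf p,\mathbf w,\mathbf q$. Since $\mathbf w$ is a twin of neither $\mathbf p$ nor $\mathbf q$, Lemma 1 makes $\mathbf w'$ a twin of one of them, say of $\mathbf p$. Agent $i$ can move from $\mathbf w'$ to $\mathbf q$, so again she is blocked at $\mathbf p$.

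The assigned sets are therefore disjoint, and the number of these outcomes is at most
$$\frac{k^n}{(n-2(s+1)^2)(k-1)}.$$

*The remaining outcomes.* Each of these has a profile with more than $s$ twins. Choose a set $I$ of $t$ agents uniformly at random. The twins reached by agents outside $I$ lie in distinct $I$-flats, so the outcome occurs in at least $s/2$ such flats in expectation.

For each $I$ there are $k^{n-t}$ flats, each with at most $M(t,k)$ outcomes. The number of remaining outcomes is thus at most $(2/s)k^{n-t}M(t,k)$.

Adding the two bounds gives
$$\eta_n\le\frac n{n-2(s+1)^2}+\frac{2n}{st}\,\eta_t\le1+O(n^{-1/3})(1+\eta_t).\tag{4}$$
In particular, $\eta_n\le2+\eta_{\lfloor n/2\rfloor}/2$ for all large $n$, so the sequence is bounded. Substituting this into (4) completes the proof. ∎

For every fixed prime power $k$, Kabatyanskii and Panchenko [1988] proved that $E(n,k)=(1-o(1))k^n/(1+n(k-1))$ as $n\to\infty$. We can now answer our opening question.

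**Corollary 14.** *For all $n\ge3$ and $k\ge2$,*
$$M(n,k)=\Theta\big(E(n,k)\big)=\Theta\Big(\frac{k^{n-1}}{n+k}\Big),$$
*with absolute constants. For every fixed prime power $k$, we have $M(n,k)=(1+o(1))\frac{k^n}{n(k-1)}$ as $n\to\infty$.*

*Proof.* Proposition 9 gives $M(n,k)\le3k^{n-2}$, and Theorem 13 gives $M(n,k)=O(k^{n-1}/n)$. The matching lower bound follows from (1) and $M(n,k)>E(n,k)$. The last statement follows from Theorem 13 and the result just quoted. ∎

## 6 Conclusions and Future Work

For three or more agents, an FIP form can have only a constant factor more outcomes than the largest single-error-correcting code of the same dimensions has words. The table summarizes our results.

| Range | $M(n,k)$ | Reference |
|---|---|---|
| all $n\ge3$, $k\ge2$ | $\Theta\big(k^{n-1}/(n+k)\big)$ | Cor. 14 |
| $n=3$ | $3k-2$ | Thm. 5 |
| fixed $n\ge200$, $k\to\infty$ | $\big(\frac n{n-2}-o(1)\big)k^{n-2}$ | Thms. 7, 11 |
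| fixed prime power $k$, $n\to\infty$ | $(1+o(1))\frac{k^n}{n(k-1)}$ | Cor. 14 |

**Implications for voting rules.** The results measure the cost of unconditional convergence in ballot size. For $n\ge3$, the ballots carry $n\log_2k$ bits in total. An FIP rule must leave $\log_2k+\log_2(n+k)-O(1)$ of these bits redundant, and this is achievable up to an additive constant. There is also a sharp change between three and four voters. With equal numbers of ballots per voter, three voters need $\lceil(m+2)/3\rceil$ ballots each to decide among $m$ alternatives, whereas four need only $\Theta(\sqrt m)$.

**Future directions.** We leave two questions open.

1. We have not determined the leading constant for $4\le n<200$. We conjecture that Theorem 11 holds for every $n\ge3$. For $n=4$, Theorem 7 and inequality (2) give $(2-o(1))k^2\le M(4,k)\le\frac{14}5k^2$.
2. Our upper bounds rely on Lemma 1, which can fail if convergence is required only for some order of moves or some choice of replies. How many outcomes can a weakly acyclic, or a restricted-acyclic, game form have?
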